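# The Exact Size of the Free Lunch for Punting Algorithms

Claude

*Autonomous unpublished manuscript*

A learning algorithm that may "punt" (decline to guess) is naturally judged by its off-training-set (OTS) error on the occasions when it does guess. If that conditional error is computed for each target and then averaged uniformly over targets, the no-free-lunch theorems fail. This paper determines exactly how far they fail. Suppose an algorithm sees $m$ examples and then either punts or guesses at $t$ new inputs. It is shown, loosely speaking, that the best it can do is to make $m+t$ blind guesses and have the worst $m$ struck from the record. The worst it can do is to have the best $m$ struck. This holds for every vertical likelihood, every homogeneous loss, and input spaces of every finite size. Both extremes are approached by algorithms whose hypothesis ignores the data. In particular, with $r$ possible outputs and a single test question, the infimum of the target-averaged misclassification rate is $(1-1/r)^{m+1}$. The inequality behind these results also gives the exact range of "hot hand" selection biases, and it contains the skew form of Bollobás's two-families theorem as a limiting case.

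> "But where are they painted that were drowned after their vows?" Francis Bacon, *Novum Organum*, Book I, Aphorism 46.

## 1 Introduction

The no-free-lunch (NFL) theorems of Wolpert (1996) come in two forms. In one, the target is fixed, the distribution of OTS error is calculated, and the result is averaged uniformly over targets. In the other, the target is drawn from a uniform prior. Ordinarily both say that every learning algorithm is equivalent to blind guessing.

Wolpert noticed that the two forms separate once one conditions on something the learner has observed. The uniform-prior form survives conditioning on empirical error, or on a decision not to punt. The target-averaged form does not. He gave a counterexample with one training point, and he exhibited a punting algorithm whose warning signal points the wrong way on almost every target. He did not bound the effect.

This raises a question. How much can be gained, on average over all targets, by choosing when to keep quiet? The designer has a great deal of freedom here. The hypothesis, the test points, and the decision to punt can all depend on the data, and the input space can be arbitrarily large. One might expect the answer to depend on how cleverly these choices are combined.

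It turns out that a constant hypothesis and a very simple punting rule are already extremal. To my knowledge the question has not been considered before. The nearest results, which come from statistics and from extremal set theory, are discussed in Section 5.

Section 2 explains why the target-averaged conditional error is of interest, and Section 3 presents the formalism. Section 4 states the theorems and gives examples. Section 5 relates them to earlier work. All proofs are in the appendices, with the central argument in Appendix A.

No claim is made that the gain found here is useful in practice. It is a selection effect, and the purpose of the theorems is to say how much apparent skill selection can produce.

## 2 Error Conditioned on Guessing

There are several reasons to study error conditioned on both the target and the absence of a punt.

1. Unconditioned error rewards an algorithm for never guessing. For this reason, work on classification with a reject option commonly reports error among the cases answered (El-Yaniv and Wiener 2010), though usually for a fixed trained classifier.

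2. Sampling theory holds the target fixed and repeats the experiment. Someone who repeats a punting experiment on one target, and records the cost whenever there is a guess, is estimating exactly the quantity considered here.

3. Results for different targets are commonly summarized by giving each target equal weight. A uniform prior does something else. After conditioning, it weights each target by the probability that the algorithm guesses on it.

As an example of the difference, take two inputs, binary outputs, no noise, and one uniformly chosen training point. The algorithm's guess at the unseen input is always 0. It makes that guess with probability 1 if it saw a 1, and with probability $\varepsilon$ if it saw a 0. Otherwise it punts.

Given that it guesses, the algorithm is always right on the target 00 and always wrong on 11. On each of 01 and 10 it is right with probability $1/(1+\varepsilon)$. So its target-averaged accuracy tends to $3/4$ as $\varepsilon\to0$, although under a uniform prior its accuracy is exactly $1/2$.

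## 3 The Formalism

The notation follows Wolpert (1996).

### 3.1 Targets and Training Sets

1. The input space $\mathbf X$ and the output space $\mathbf Y$ are finite, with $n$ and $r$ elements. A target $f$ assigns a distribution $f(x,\cdot)$ over $\mathbf Y$ to each input. Test outputs $y_F(x)$ are drawn independently from these distributions.

2. The "uniform average over targets" can have either of its usual meanings. The first is that each $f(x,\cdot)$ ranges independently and uniformly over the simplex. The second is that $f$ is a uniformly chosen function $\phi:\mathbf X\to\mathbf Y$ with homogeneous noise superimposed. All that will be used is that, under the average, different inputs are independent and each $y_F(x)$ is uniform on $\mathbf Y$.

3. The training set $d$ consists of $m$ input–output pairs, and $d_{\mathbf X}$ is its set of inputs. The likelihood $P(d\mid f)$ is *vertical* if it depends on the target only at the inputs in $d_{\mathbf X}$. IID sampling and active learning are examples.

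### 3.2 Punting Algorithms and Costs

4. A *$t$-point punting algorithm* sees $d$ and then does one of two things. It either punts, or names $t$ distinct inputs $q\notin d_{\mathbf X}$ together with a guess $y_H(q)$ for each. It may be randomized. If it does not punt, its costs $L[y_H(q),y_F(q)]$, in increasing order, are $C_{(1)}\le\dots\le C_{(t)}$.

5. The loss $L$ is *homogeneous* if the number of $y_F$ with $L(y_H,y_F)=c$ is a function $\Lambda(c)$ independent of $y_H$. A *blind cost* is a random variable with distribution $\Lambda(c)/r$. The order statistics of $m+t$ independent blind costs are $B_{(1)}\le\dots\le B_{(m+t)}$.

6. Angle brackets $\langle\cdot\rangle$ indicate the uniform average over those targets for which the conditioning event has nonzero probability. These targets are assumed to have nonzero total weight.

7. The probability of at least $j$ successes in $k$ independent trials, each with success probability $p$, is written $b(k,j,p)$.

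## 4 The Interlacing Theorems

### 4.1 Averaging over All Targets

Everything below follows from one inequality, which makes no mention of learning. It is proven in Appendices A and B.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent random variables. For each $\tau$ in a finite index set, suppose we are given*

- *disjoint sets $D_\tau,Q_\tau\subseteq\{1,\dots,n\}$, with $|D_\tau|\le m$ and $|Q_\tau|=t$;*
- *a finite weight $w_\tau\ge0$ that is a measurable function of $(\xi_x)_{x\in D_\tau}$;*
- *for each $q\in Q_\tau$, an event $A_{\tau,q}$ that depends only on $\xi_q$ and has probability at most $p$.*

*Let $Z=\sum_\tau w_\tau$, and assume $P(Z>0)>0$. Whenever $Z>0$, select $\tau$ with probability $w_\tau/Z$, and let $J$ be the number of the selected events $A_{\tau,q}$ that occur. Then for $1\le j\le t$,*

$$P(J\ge j\mid Z>0)\le b(m+t,j,p).$$

Note that neither $n$ nor the number of indices appears in the bound. Note also that the sets $D_\tau$ and $Q_\tau$ for different $\tau$ may overlap in any manner, and that different indices may bet on different events at the same $q$.

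Applying Lemma (1) to learning gives the main result (see Appendix C).

**Theorem 1.** *For a vertical likelihood, a homogeneous loss, any $t$-point punting algorithm, any $1\le j\le t$, and any $c$,*

$$P(B_{(m+j)}\le c)\;\le\;\big\langle P(C_{(j)}\le c\mid \text{no punt},f,m)\big\rangle\;\le\;P(B_{(j)}\le c).$$

If any $m$ entries are deleted from a list of $m+t$ numbers, the $j$th smallest survivor lies between the $j$th and the $(m+j)$th smallest of the original list. Theorem (1) says that the costs of a punting algorithm interlace with blind costs in the same way, in distribution.

Neither side can be improved.

**Theorem 2.** *Let $n\ge m+t$ and let the loss be homogeneous. Assume noise-free single-valued targets, and an IID likelihood whose sampling distribution $\pi$ is everywhere positive. Then there is a sequence of $t$-point punting algorithms approaching the upper bound of Theorem (1) for all $j$ and $c$ at once. Another sequence does the same for the lower bound. These algorithms always guess the same output, and they have nonzero probability of guessing on every target.*

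### 4.2 A Single Test Question

In the conventional scenario the algorithm does not name its test points. A question $q\notin d_{\mathbf X}$ is drawn from some $P(q\mid d)$, and the algorithm either punts or incurs one cost $C$. Allow the punt signal to depend on $d$, on the hypothesis, on $q$, and on coin flips.

**Corollary 1.** *Assume a vertical likelihood, a homogeneous loss, and OTS error. Let $t$ be a positive integer such that $P(q\mid d,\text{no punt})\le1/t$ wherever that probability is defined. Let $p$ be the probability that a blind cost is at most $c$, and let $K$ be binomial with parameters $m+t$ and $p$. Then*

$$\frac{E[\max(K-m,0)]}{t}\;\le\;\big\langle P(C\le c\mid\text{no punt},f,m)\big\rangle\;\le\;\frac{E[\min(K,t)]}{t}.$$

*Under the conditions of Theorem (2), with uniform $\pi$ and $q$ uniform off the training set, both bounds can be approached.*

Two cases deserve mention. First, $t=1$ is always allowed. So for every punting algorithm,

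$$p^{m+1}\le\big\langle P(C\le c\mid\text{no punt},f,m)\big\rangle\le1-(1-p)^{m+1}. \tag{4.1}$$

Second, suppose $q$ is uniform off the training set and the punt signal does not depend on $q$. Then we can take $t=n-m$. Since $E(K)=np$, the average lies between

$$p-\frac{m(1-p)}{n-m}\qquad\text{and}\qquad p+\frac{mp}{n-m}. \tag{4.2}$$

### 4.3 Examples

All of these examples use zero-one loss and noise-free targets.

**Example 1:** Let the algorithm see the question before deciding whether to punt. By (4.1) and its sharpness, the infimum of the target-averaged error is $(1-1/r)^{m+1}$. With binary outputs and ten examples this is $1/2048$. With a thousand outputs and ten examples, no algorithm reaches an average accuracy of 1.1%.

**Example 2:** Let $r=2$ and $n=2m$, take uniform $\pi$, and require the decision to be made before the question is seen. The infimum of the error is now

$$\binom{2m}{m}2^{-2m-1},$$

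which tends to zero as $m$ grows. So even a signal that ignores the question can produce nearly perfect average accuracy on the unseen half of $\mathbf X$.

**Example 3:** Theorem 10 of Wolpert (1996) concerns a binary algorithm that guesses 0 everywhere, and punts unless all the training outputs are 0. Suppose the training inputs are sampled uniformly without replacement. If the target has $K\ge m$ zeros, this algorithm gets $K-m$ OTS inputs right whenever it guesses. Its average accuracy is therefore $E(K-m\mid K\ge m)/(n-m)$.

This exceeds the lower bound of Corollary (1) only by the factor $1/P(K\ge m)$, which is exponentially close to 1 for $m\le n/3$. So this sensible-looking algorithm is essentially the *worst* of all those whose signal ignores the question. By the same calculation, it is essentially best to guess 0 everywhere only when every training output is 1.

### 4.4 General Implications

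The algorithms in Theorem (2) make no use of the data in choosing what output to guess. So the extremes of performance over all learning algorithms are the same as the extremes for one fixed hypothesis. In this sense the message of the NFL theorems survives. The ability to punt changes the average, and the ability to learn extends its range no further.

The theorems also show that the size of the effect is governed by $m/t$, the number of examples seen per input on which the algorithm commits itself. A large input space gives no protection if the algorithm may answer on only a small part of it.

## 5 The Interlacing Theorems and Earlier Work

### 5.1 Distributions Conditioned on Empirical Error

Sections 5.1 and 5.3 of Wolpert (1996) discuss the uniform average of $P(c\mid f,s,m)$, where $s$ is the empirical error, and variants involving the empirical errors of two algorithms. No general result for these averages is obtained there.

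Any such conditioning event can be treated as a no-punt signal. The same is true of an event defined by cross-validation errors. So for uniform OTS questions, all of these averages obey Corollary (1) with $t=n-m$, and hence (4.2).

### 5.2 Streak Selection Bias

Miller and Sanjurjo (2018) consider a finite sequence of independent trials with success probability $p$. They select the trials that immediately follow $m$ successes. They prove that the expected proportion of successes among the selected trials, given that there are any, is below $p$ for sequences of length at least $m+2$. For three fair coin flips and $m=1$ it is $5/12$. The mechanism is the one in Section 2.

Lemma (1) bounds all biases of this type. Let each trial receive a nonnegative weight determined by any $m$ other trials. Then the expected weighted proportion of successes, given that it is defined, lies in

$$[\,p^{m+1},\;1-(1-p)^{m+1}\,].$$

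This follows by taking $t=1$ and applying the lemma to successes and then to failures. The exponential weights in the proof of Theorem (2) approach both ends of the interval.

### 5.3 Extremal Set Theory

The skew two-families theorem (Frankl 1982; Kalai 1984) extends a theorem of Bollobás (1965). It concerns pairs of disjoint sets $(D_i,Q_i)$, $i=1,\dots,I$, of sizes $m$ and $t$, such that $D_i$ meets $Q_{i'}$ whenever $i<i'$. Its conclusion is $I\le\binom{m+t}{t}$.

This is a limiting case of Lemma (1). Call each element "good" independently with probability $p$. Give index $i$ weight $\varepsilon^i$ if $D_i$ has no good element, and weight 0 otherwise. If $D_i$ has no good element and all of $Q_i$ is good, then all earlier weights vanish. Letting $\varepsilon\to0$ gives

$$I(1-p)^mp^t\le b(m+t,t,p).$$

Now divide by $p^t$ and let $p\to0$.

A second special case is the result of Samei *et al.* (2014) that a binary concept class of recursive teaching dimension $m$ on $n$ points has at most $\sum_{i\le m}\binom ni$ members. This is Lemma (2) below with $r=2$, $\ell=1$, and $n=m+t$.

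The use of exterior algebra and subspaces in general position in Appendix A comes from Lovász (1977) and Kalai (1984). The additional ingredient is a chain of vector spaces with geometrically varying dimensions. It lets that method handle arbitrary success probabilities, together with guesses that vary from one training set to another.

### 5.4 Open Issues

Theorem (1) treats each order statistic separately. That settles the expected total cost for every homogeneous loss, and the whole distribution of the total cost for zero-one loss. I have not shown that the distribution of the total cost obeys the analogous bound for other losses.

In addition, the algorithms of Theorem (2) are randomized, and on most targets they punt almost always. The best possible bounds for deterministic signals, or under a lower limit on the probability of guessing, are not determined here in general.

## Appendix A. A Counting Bound for Lists of Rules

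In this appendix and the next, $r$ is an arbitrary integer and $1\le\ell<r$. A *labeling* is an element $\phi$ of $\{1,\dots,r\}^n$.

A *rule* consists of disjoint sets $D,Q\subseteq\{1,\dots,n\}$ of sizes exactly $m$ and $t$, an assignment $a$ of labels to $D$, and a set $A_q$ of at most $\ell$ labels for each $q\in Q$. A labeling *meets* the rule if it equals $a$ on $D$. It has a *hit* at $q\in Q$ if $\phi(q)\in A_q$, and a *miss* otherwise.

**Lemma 2.** *Given a finite ordered list of rules, let $G_i$ be the set of labelings that meet rule $i$, meet no earlier rule, and have $t$ hits for rule $i$. Then*

$$\sum_i|G_i|\le r^n\,b(m+t,t,\ell/r).$$

**Proof.** Put $k=m+t$. We may assume that the list is nonempty, so $n\ge k$. Fix an integer $N\ge n$, which will tend to infinity at the end.

*Step 1: One coordinate.* For $1\le j\le N+1$, let $S_j$ be a real vector space of dimension $(r-\ell)^j\ell^{N+1-j}$, with a fixed basis. Let $S_0=S_{N+2}=0$. Define

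$$T^j=S_j\oplus S_{j+1}\quad(0\le j\le N+1),\qquad T=\bigoplus_jT^j.$$

Elements of $T^j$ have degree $j$. Define $\partial:T^j\to T^{j+1}$ by $\partial(u,v)=(v,0)$, with $\partial=0$ on $T^{N+1}$. Then $\partial^2=0$. Call the basis vectors of the second summands *generators*. The generators $e$ and their images $\partial e$ together form a basis of $T$.

Put $\omega_j=(r-\ell)^j\ell^{N-j}$. For $1\le j\le N$ we have $\dim T^j=r\omega_j$ and $\dim S_j=\ell\omega_j$. So we can identify $T^j$ with the space of functions $\{1,\dots,r\}\to\mathbb R^{\omega_j}$, in such a way that the first summand becomes the polynomial functions of degree less than $\ell$. Those functions are killed by $\partial$. By interpolation, they can take arbitrary values on any set of at most $\ell$ labels.

Note also that $\dim T^0=(r-\ell)\ell^N\le r\omega_0$.

*Step 2: All coordinates.* Let $H\subseteq T^{\otimes n}$ be the part of total degree $N$. It is the direct sum of the *blocks* $T^{j_1}\otimes\dots\otimes T^{j_n}$ with $\sum_xj_x=N$. Call a block *interior* if every $j_x\ge1$.

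By Step 1, each interior block is the space of functions from labelings to $\mathbb R^\omega$, where

$$\omega=\prod_x\omega_{j_x}=(r-\ell)^N\ell^{(n-1)N}.$$

This number is the same for all interior blocks, which is the reason for the geometric choice of dimensions. Every other block has dimension at most $r^n\omega$. There are $\nu=\binom{N-1}{n-1}$ interior blocks and $\nu'=\binom{N+n-1}{n-1}-\nu$ others. So $\nu'/\nu\to0$ as $N\to\infty$.

*Step 3: A symmetry.* For vectors $v_1,\dots,v_n$ of definite degrees, define

$$\partial_x(v_1\otimes\dots\otimes v_n)=(-1)^{\deg v_1+\dots+\deg v_{x-1}}\;v_1\otimes\dots\otimes\partial v_x\otimes\dots\otimes v_n.$$

The operators $\partial_1,\dots,\partial_n$ anticommute and square to zero. So $T^{\otimes n}$ is a module over the exterior algebra $\Omega$ of their span, which we identify with $\mathbb R^n$.

For $I\subseteq\{1,\dots,n\}$, let $\partial_I$ be the ordered product of the $\partial_x$ with $x\in I$. As the $e_x$ range over generators, the vectors

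$$\partial_I(e_1\otimes\dots\otimes e_n) \tag{A.1}$$

are, up to sign, the tensor product basis of $T^{\otimes n}$. Hence the module is free. It equals $\Omega\otimes\Gamma$, where $\Gamma$ is spanned by the tensor products of generators.

Let $g\in GL_n(\mathbb R)$ act on $\Omega$ in the usual way and trivially on $\Gamma$. This action preserves total degree, and therefore preserves $H$. Its matrix entries are polynomials in the entries of $g$. It also satisfies $g(\alpha v)=(g\alpha)(gv)$ for $\alpha\in\Omega$.

*Step 4: Two subspaces.* For a $k$-dimensional subspace $U\subseteq\mathbb R^n$, define

$$V(U)=\{v\in H: uv=0\text{ for all }u\in U\},$$

$$M(U)=\{v\in H: u_1\cdots u_{m+1}v=0\text{ for all }u_1,\dots,u_{m+1}\in U\}.$$

By Step 3, $V(gU)=gV(U)$ and $M(gU)=gM(U)$. In particular, $\dim M(U)$ is independent of $U$.

Evaluate this dimension at $U_0=\operatorname{span}(\partial_1,\dots,\partial_k)$. A product of operators $\partial_x$ sends each vector (A.1) either to zero or, up to sign, to another such vector, and the nonzero images are distinct. So $M(U_0)$ is spanned by the vectors (A.1) that it contains. These are the ones in $H$ for which $I$ omits at most $m$ of $1,\dots,k$. Equivalently, at least $t$ of their first $k$ tensor factors lie in first summands.

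In an interior block, the first summand accounts for a fraction $\ell/r$ of the basis of each factor. Therefore, for every $U$,

$$\dim M(U)\le r^n\omega\,[\,\nu\,b(k,t,\ell/r)+\nu'\,]. \tag{A.2}$$

*Step 5: The rules as operators.* For a label $y$, define an operator on $T$ that multiplies by the indicator of $y$ on each of $T^1,\dots,T^N$, and is zero on $T^0$ and $T^{N+1}$. Let $P_i$ apply this operator, with $y=a_i(x)$, in each tensor factor $x\in D_i$.

Then $P_i$ preserves the degree of every factor, so it commutes with $\partial_x$ for $x\notin D_i$. On an interior block, it multiplies by the indicator of meeting rule $i$.

I claim that for every $U$,

$$P_iV(U)\subseteq M(U). \tag{A.3}$$

Let $U'$ consist of the elements of $U$ whose coordinates in $D_i$ vanish. It has codimension at most $m$ in $U$. Its elements commute with $P_i$, and so they kill $P_iV(U)$. Extend a basis of $U'$ to a basis of $U$. Any nonzero product of $m+1$ of these basis vectors has a factor in $U'$, which can be moved to the right at the cost of a sign. This proves (A.3).

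Next, let $R_i:H\to H$ multiply by the indicator of $G_i$ on interior blocks, and be zero on the other blocks. By the definition of $G_i$,

$$\operatorname{rank}R_i=\nu\omega|G_i|,\qquad R_iP_i=R_i,\qquad R_iP_{i'}=0\ \text{ for }i'<i. \tag{A.4}$$

*Step 6: General position.* I claim that there is a single $U$ such that

$$R_iV(U)=R_iH\quad\text{for every }i. \tag{A.5}$$

First fix $i$, and take $U_i=\operatorname{span}(\partial_x:x\in D_i\cup Q_i)$. In each interior block, $V(U_i)$ contains all functions that have degree less than $\ell$ in each coordinate of $D_i\cup Q_i$ and are arbitrary in the remaining coordinates. By interpolation in each coordinate, such functions take arbitrary values on the product set of labelings that meet rule $i$ and have $t$ hits. That set contains $G_i$. So $R_iV(U_i)=R_iH$.

Now consider the map $v\mapsto R_igv$ on $V(U_0)$. Its image is $R_iV(gU_0)$. We have just seen that its rank equals $\operatorname{rank}R_i$ when $gU_0=U_i$. So one of its minors of that size is a nonzero polynomial in $g$. Choose $g$ at which these finitely many polynomials, one for each $i$, and also $\det g$, are all nonzero. Then $U=gU_0$ satisfies (A.5).

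*Step 7: Counting.* For this $U$, let $M_i=\sum_{i'\le i}P_{i'}V(U)$, with $M_0=0$. By (A.3) these are nested subspaces of $M(U)$. By (A.4) and (A.5), $R_i$ kills $M_{i-1}$ and maps $M_i$ onto $R_iH$. Hence

$$\dim M_i-\dim M_{i-1}\ge\nu\omega|G_i|.$$

Summing over $i$ and using (A.2),

$$\sum_i|G_i|\le r^n\,[\,b(k,t,\ell/r)+\nu'/\nu\,].$$

Let $N\to\infty$. QED.

## Appendix B. Proof of Lemma (1)

By adding dummy variables and enlarging the sets $D_\tau$, we may assume that every $|D_\tau|=m$. Lemma (2) is now extended in four steps. In the first three, $\phi$ is a uniformly random labeling and $\beta=b(m+t,j,\ell/r)$. Say that $\phi$ *succeeds* for a list if it meets some rule, and has at least $j$ hits for the first rule it meets.

*Step 1: The probability of success is at most $\beta$.* Replace each rule $(D,a,Q)$ by a consecutive group of rules. The group has one member for each set $F\subseteq Q$ of size $t-j$ and each assignment $a'$ of labels to $F$. That member prescribes $a$ on $D$ and $a'$ on $F$, and tests $Q\setminus F$ with the original sets $A_q$. Order the group by decreasing number of misses in $a'$.

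A labeling meets some member of the group exactly when it meets the original rule. Suppose it does so with at most $t-j$ misses. Then some $F$ contains all of its misses, so the first member it meets has such an $F$. It therefore has $j$ hits for that member. Now apply Lemma (2) to the new list, with $m+t-j$ and $j$ in place of $m$ and $t$.

*Step 2: Conditioning.* Let $\sigma$ be the probability of success, and let $\kappa>0$ be the probability of meeting some rule. Concatenate $R$ copies of the list, placed on disjoint sets of coordinates. The success probability of the long list is $\sigma\sum_{i=0}^{R-1}(1-\kappa)^i$.

The bound of Step 1 does not depend on the number of coordinates, so this is at most $\beta$. Letting $R\to\infty$ gives $\sigma\le\beta\kappa$.

*Step 3: From lists to weights.* Suppose that the $\xi_x$ are uniform labels, and that each $A_{\tau,q}$ contains at most $\ell$ labels. Make one rule for each pair $(\tau,a)$, where $a$ is an assignment to $D_\tau$ with $w_\tau(a)>0$. Give that rule an independent exponential waiting time with rate $w_\tau(a)$, and order the rules by waiting time. (This is the standard race representation of proportional choice; see Yellott 1977.)

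A labeling meets some rule exactly when $Z>0$. For each such labeling, the first rule it meets belongs to $\tau$ with probability $w_\tau/Z$. Averaging Step 2 over the random order gives

$$P(J\ge j,\ Z>0)\le\beta\,P(Z>0). \tag{B.1}$$

This is also trivially true if $Z$ is identically zero.

*Step 4: Arbitrary variables.* The case $p=1$ is trivial. Otherwise fix $\varepsilon>0$ with $p+\varepsilon<1$. Take $r$ large and put $\ell=\lceil(p+\varepsilon)r\rceil$. Generate each $\xi_x$ by drawing $r$ independent copies of it, and then using a uniform label $\phi(x)$ to pick one. This leaves the joint distribution of the $\xi_x$ unchanged.

There are finitely many events $A_{\tau,q}$. By the law of large numbers, with probability tending to 1 as $r\to\infty$, each of them holds for at most $\ell$ of the relevant copies. Conditioned on any such set of copies, (B.1) applies. Averaging over the copies,

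$$P(J\ge j,\ Z>0)\le b(m+t,j,\ell/r)\,P(Z>0)+o(1).$$

Let $r\to\infty$ and then $\varepsilon\to0$. QED.

## Appendix C. Miscellaneous Proofs

**Proof of Theorem (1).** Draw the target according to the uniform average, and draw a test output $y_F(x)$ at every input. Let $\xi_x$ consist of the target's value at $x$ together with $y_F(x)$. These variables are independent.

Let $\tau$ range over triples consisting of a training set $d$, a set $Q$ of $t$ inputs outside $d_{\mathbf X}$, and guesses $y_H$ on $Q$. Put $D_\tau=d_{\mathbf X}$, $Q_\tau=Q$, and

$$w_\tau=P(d\mid f)\,P(\text{no punt},Q,y_H\mid d).$$

By verticality, $w_\tau$ depends only on the $\xi_x$ with $x\in D_\tau$. Also $Z=P(\text{no punt}\mid f,m)$, and $w_\tau/Z$ is the probability of $\tau$ given $f$ and no punt. So probabilities conditioned on $Z>0$ in Lemma (1) are exactly the averages $\langle P(\cdot\mid\text{no punt},f,m)\rangle$.

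Let $A_{\tau,q}$ be the event $L[y_H(q),y_F(q)]\le c$. By homogeneity, its probability is the probability $p$ that a blind cost is at most $c$. We have $C_{(j)}\le c$ exactly when at least $j$ of the selected events occur. Since $b(m+t,j,p)=P(B_{(j)}\le c)$, the upper bound follows.

Similarly, $C_{(j)}>c$ exactly when at least $t-j+1$ of the complementary events occur. Since $b(m+t,t-j+1,1-p)=P(B_{(m+j)}>c)$, the lower bound follows. QED.

**Proof of Theorem (2).** Fix an output $y_0$ and a set $W$ of $m+t$ inputs. The algorithm punts unless $d_{\mathbf X}$ consists of $m$ distinct points of $W$. In that case it guesses $y_0$ on all of $W\setminus d_{\mathbf X}$ with probability

$$\gamma\exp\Big\{\lambda\sum_{i=1}^mL[y_0,d_{\mathbf Y}(i)]\Big\},$$

and otherwise punts. Here the $d_{\mathbf Y}(i)$ are the training outputs, and $\gamma=\gamma(\lambda)>0$ is small enough that this expression never exceeds 1.

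Given $\phi$ and no punt, the probability that $d_{\mathbf X}$ is a particular $m$-element subset $D$ of $W$ is proportional to

$$\prod_{x\in D}\pi(x)\,e^{\lambda L[y_0,\phi(x)]}.$$

As $\lambda\to\infty$, this concentrates on the subsets carrying the $m$ largest losses in $W$. The test costs are then the $t$ smallest. Under the uniform average over the finitely many $\phi$, the $m+t$ losses in $W$ are independent blind costs. So the averaged distribution of $C_{(j)}$ tends to that of $B_{(j)}$. As $\lambda\to-\infty$, it tends in the same way to that of $B_{(m+j)}$. QED.

**Proof of Corollary (1).** Given $d$, the joint distribution of the question, the guess, and the punt signal does not depend on $f$.

The vertices of the polytope $\{z:0\le z_q\le1/t,\ \sum_qz_q=1\}$ are the uniform distributions on $t$-element sets. So $P(q\mid d,\text{no punt})$ is a mixture of uniform distributions on $t$-element sets disjoint from $d_{\mathbf X}$.

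Define a $t$-point algorithm that punts with the same probability given $d$. When it does not punt, it draws $Q$ from this mixture, and draws each guess from $P(y_H\mid q,d,\text{no punt})$. Then for every $f$ on which guessing is possible,

$$P(C\le c\mid\text{no punt},f,m)=\frac1t\sum_{j=1}^tP(C_{(j)}\le c\mid\text{no punt},f,m).$$

Now apply Theorem (1), together with

$$\sum_{j=1}^tP(K\ge j)=E[\min(K,t)],\qquad\sum_{j=1}^tP(K\ge m+j)=E[\max(K-m,0)].$$

For sharpness, use the algorithms of Theorem (2), and have them also punt whenever $q\notin W$. Given $d$ and no punt, $q$ is then uniform on the $t$ points of $W\setminus d_{\mathbf X}$. When $t=n-m$ we have $W=\mathbf X$, so the signal does not depend on $q$. QED.

## References

Bollobás, B. 1965. On generalized graphs. *Acta Math. Acad. Sci. Hungar.* **16**, 447–452.

El-Yaniv, R., and Wiener, Y. 2010. On the foundations of noise-free selective classification. *J. Machine Learn. Res.* **11**, 1605–1641.

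Frankl, P. 1982. An extremal problem for two families of sets. *Eur. J. Combin.* **3**, 125–127.

Kalai, G. 1984. Intersection patterns of convex sets. *Israel J. Math.* **48**, 161–174.

Lovász, L. 1977. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, P. Cameron, ed., pp. 45–86. Academic Press, London.

Miller, J. B., and Sanjurjo, A. 2018. Surprised by the hot hand fallacy? A truth in the law of small numbers. *Econometrica* **86**, 2019–2047.

Samei, R., Semukhin, P., Yang, B., and Zilles, S. 2014. Algebraic methods proving Sauer's bound for teaching complexity. *Theor. Comput. Sci.* **558**, 35–50.

Wolpert, D. H. 1996. The lack of a priori distinctions between learning algorithms. *Neural Comp.* **8**, 1341–1390.

Yellott, J. I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psychol.* **15**, 109–144.
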